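# How Buyers' Price Sensitivity Can Make Commodity Prices Jump in a Mean-Field Market

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean-field commodity market of Li et al., in which buyers split their orders according to a decreasing function $F$ of price. With exponential $F$, a price plateau gives way to a continuous rise as supply tightens. The same behavior was expected for all short-ranged $F$ and all bounded capacity distributions. We test this for positive, short-ranged $F$ with increasing marginal revenue. If the markup $-F/F'$ is concave, the price is unique and continuous for every bounded distribution and every positive inventory level. Conversely, such uniqueness forces a sharp exponential lower bound on the tail of $F$. Among log-concave functions it singles out the exponential, on the range of prices that agents can charge. For $F=\exp(-\phi^\gamma)$ the boundary is exactly $\gamma=1$. When $\gamma>1$, suitable distributions make the price jump at the turning point by an arbitrarily large factor, in the limit of small inventory. Even for the original rectangular distribution, any nonconstant periodic markup gives at least order $1/s$ equilibria at small inventory, where $s\ll1$ is the ratio of surplus to inventory.

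PACS 89.65.Gh 05.70.Fh

Keywords: commodity prices; purchasing function; turning point; universality; multiple equilibria

## Introduction

Grain prices have spiked repeatedly when stocks were low [1]. For anyone who manages a reserve, it matters whether such a rise is continuous. If it is, a small loss of supply has a small effect. If the market supports several prices at once, the same loss can remove the lowest of them.

Li, Wong, Chan, So, Heimonen, Wei and Saad [2] derived a continuous price curve from a model of agents who buy, resell and hold inventory. The price stays near 1.83 until the ratio $s$ of surplus to inventory falls to 0.622. At this turning point the excess producers disappear, and the price then grows, eventually as $0.496/s$. Their calculation uses an exponential purchasing function and rectangularly distributed capacities. They state, without proof, that other short-ranged functions and other bounded distributions behave alike.

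Results for related models make this plausible. Log-concavity is a standard route to the existence of price equilibria [3]. Gallego et al. [4] proved uniqueness and stability for a broad class of similar demand rules with convex costs. In their setting, however, a firm's cost function does not involve its rivals' prices, whereas the agents of [2] buy from one another. Variable markups are known to produce multiple equilibria through the entry of firms [5], but there is no entry here.

In this work we determine how far the conclusions of [2] extend within its mean-field equations. They survive any bounded change of the capacity distribution if the purchasing function is exponential. The limiting price curve also remains single-valued for log-concave functions if the distribution is rectangular. The two changes cannot in general be combined. Under the regularity assumptions stated below, every function that decays faster than all exponentials has a market with several equilibrium prices.

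The analysis has two components. The first is that profits sum to zero, which reduces the model to one scalar equation. The second is a comparison between each agent's markup and the market's average markup. We use the familiar description of pricing by marginal revenue [6, 7] and by the shape of the markup function [8]. The proofs are self-contained and appear in Materials and Methods and the Supplemental Materials (SM).

## Results

### Model

An agent has capacity $\Lambda=\lambda+X$, where $X$ is bounded, nonconstant and of mean zero. Let $b=\operatorname{ess\,sup}X$. Negative capacity means consumption, and angled brackets average over agents. The inventory level is $v>0$, and the surplus is $\lambda=sv$ with $s>0$.

An agent charging $\phi>0$ sells $q=yF(\phi)$, where $y$ is the demand coefficient. It buys $f(q-\Lambda)$ at the average purchasing price $P$, where $f(x)=v\ln(1+e^{x/v})$. Taking $y$ and $P$ as given, it maximizes the profit $q\phi-Pf(q-\Lambda)$. An *equilibrium* is a pair $y,P>0$ for which

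$$\langle q\rangle=\langle f(q-\Lambda)\rangle,\qquad P\langle q\rangle=\langle q\phi\rangle. \tag{1}$$

We take $F$ to be positive and $C^2$ on $(0,\infty)$, with $F'<0$. Its *markup* and *marginal revenue* are

$$m(\phi)=-F(\phi)/F'(\phi),\qquad \psi(\phi)=\phi-m(\phi).$$

We call $F$ *admissible* if it satisfies two conditions.

- **Short range:** $m(\phi)/\phi\to0$ as $\phi\to\infty$. Thus $F$ decays faster than every power.
- **Increasing marginal revenue:** there is $\phi_*>0$ with $\psi<0$ on $(0,\phi_*)$, $\psi(\phi_*)=0$, and $\psi'>0$ on $[\phi_*,\infty)$.

Examples are $1/(1+e^\phi)$ and $\exp(-\phi^\gamma)$ for every $\gamma>0$. Log-concavity of $F$ means that $m$ is nonincreasing.

The derivative of the profit is $yF'(\phi)[\psi(\phi)-Pf'(q-\Lambda)]$. The bracket is negative up to $\phi_*$ and strictly increasing afterwards. Hence each agent has exactly one optimal price, given by

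$$\psi(\phi)=Pf'(q-\Lambda). \tag{2}$$

It lies between $\phi_*$ and $\phi_+\equiv\psi^{-1}(P)$. Any multiplicity is therefore collective. For $F=e^{-\phi}$, Eqs. (1)–(2) are Eqs. (S15)–(S17) of [2], where $P$ is written $\phi_p$.

We call $F$ *universal* if the equilibrium is unique for all $X$, $v$ and $s$. A market $(F,X)$ shows *coexistence* if there is an open interval of $s$ on which it has at least three equilibria for all sufficiently small $v$.

### Predictions

We first describe the price curve at small inventory. Set $v=\lambda=0$, so that $f(x)=\max(x,0)$. Optimal sales are then

$$q=\min\{\max(X,c),\,yF(\phi_*)\},\qquad c=yF(\phi_+). \tag{3}$$

Consumers sell $c$, balanced agents sell $X$, and excess producers sell $yF(\phi_*)$. Let $y_0(P)$ be the value of $y$ at which the average profit vanishes. Excess producers disappear at the price $P_c$ defined by $y_0(P_c)F(\phi_*)=b$. We show below that both are well defined. At $y=y_0(P)$, put

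$$S_0(P)=\left\langle\ln\frac{P}{\psi(\phi)}\right\rangle,\qquad s_c=S_0(P_c)\in(0,\infty]. \tag{4}$$

Note that $S_0=\infty$ for $P<P_c$.

**Proposition.** *Let $F$ be admissible.*

*(a) As $v\to0$ at fixed $s$, every finite limit of equilibrium prices is either $P_c$ or a solution $P>P_c$ of $S_0(P)=s$. If $s>s_c$, the lowest equilibrium price tends to $P_c$.*

*(b) If $S_0(P_1)<S_0(P_2)$ for some $P_c<P_1<P_2$, the market shows coexistence. For small $v$, its lowest equilibrium price then has a jump as a function of $s$.*

For $F=e^{-\phi}$ we have $\phi-P=1-\ln(q/c)$. When $P\ge P_c$, zero profit reads $\langle q\ln(q/c)\rangle=\langle q\rangle$ with $q=\max(X,c)$. This fixes $c$ independently of $P$, and gives

$$P_c=\ln\frac bc,\qquad S_0(P)=-\left\langle\ln\left(1-\frac{\ln(q/c)}{P}\right)\right\rangle. \tag{5}$$

For the rectangular distribution we recover the constants 1.83, 0.622 and 0.496 of [2]. For every distribution $PS_0(P)$ decreases, so halving the surplus at most doubles the limiting price. Uniqueness and continuity hold more generally, and without taking a limit.

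**Theorem 1.** *If $F$ is admissible and $m$ is concave on $(0,\infty)$, then $F$ is universal. For every $X$ and $v>0$, the equilibrium price is a $C^1$, strictly decreasing function of $s$.*

Our main result is a converse.

**Theorem 2.** *Let $F$ be admissible, and suppose that*

$$\liminf_{\phi\to\infty}m(\phi)<\sup_{\phi\ge\phi_*}m(\phi). \tag{6}$$

*Then some bounded $X$ with a continuous density shows coexistence. Consequently, every admissible universal $F$ satisfies*

$$F(\phi)\ge\exp[-(1+o(1))\phi/\phi_*]\qquad(\phi\to\infty). \tag{7}$$

*If such an $F$ is also log-concave, it is proportional to $e^{-\phi/\phi_*}$ on $[\phi_*,\infty)$.*

The exponential is universal and attains equality in Eq. (7), so the bound is sharp, including its constant. For $F=\exp(-\phi^\gamma)$ the markup is $\phi^{1-\gamma}/\gamma$. Hence **$\exp(-\phi^\gamma)$ is universal if and only if $\gamma\le1$.**

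The counterexamples contain a few large producers and many small ones. The large producers charge low prices, where markups are high, and so raise the average markup. As demand grows, the purchasing price rises faster than a small producer's marginal revenue. Small producers then hold back more of their output, and a higher price can accompany a larger surplus. This effect can be arbitrarily strong.

**Theorem 3.** *Let $F$ be admissible, with $m$ convex and nonconstant on $[\phi_*,\infty)$. Suppose that $m(\phi)\ge\phi^{-r}$ for some $r\ge0$ and all large $\phi$. For every $M>1$ there is a bounded $X$ with a continuous density such that $s_c<\infty$ and*

$$S_0(P)>s_c\quad\text{for }P_c<P\le MP_c. \tag{8}$$

*In this market the lowest equilibrium price tends to $P_c$ as $v\to0$ for each $s>s_c$. For each $s<s_c$, every equilibrium price exceeds $MP_c$ once $v$ is small enough.*

This covers $1/(1+e^\phi)$ and $\exp(-\phi^\gamma)$ for every $\gamma>1$, including the Gaussian.

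### Comparison of Standard Distributions

Coexistence also occurs for truncated power laws.

**Theorem 4.** *Let $F=\exp(-\phi^\gamma)$, and let $X$ have density proportional to $|X|^{-1-\alpha}$ on $1\le|X|\le b$. Suppose that $0<\alpha<1$ and $\gamma>1$, or that $\alpha=1$ and $\gamma>2$. Then the market shows coexistence for all sufficiently large $b$.*

The rectangular distribution of [2] tolerates fast decay, but it does not tolerate periodic ripples in $F$.

**Theorem 5.** *Let $X$ be uniform on $[-1/2,1/2]$ and let $F$ be admissible.*

*(a) If $F$ is log-concave, $S_0$ is strictly decreasing on $(P_c,\infty)$.*

*(b) If $m$ is periodic and nonconstant, there are $\kappa,C>0$ with the following property. For each $s>0$ there are at least $\kappa/s-C$ equilibria once $v$ is small enough, depending on $s$.*

*(c) Let $m=1+\varepsilon g$, where $g$ is a fixed nonconstant periodic $C^1$ function. Put $P_\varepsilon=\inf\{P>P_c:S_0'(P)>0\}$. As $\varepsilon\downarrow0$, $\varepsilon P_\varepsilon$ tends to the positive constant in Eq. (S17).*

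Part (b) applies to $F=\exp(-\phi-\varepsilon\sin\phi)$ for every $0<\varepsilon\le1/3$. Part (c) says that a ripple of size $\varepsilon$ leaves the limiting curve monotone up to a price of order $1/\varepsilon$, and no further.

## Conclusion

Among admissible purchasing functions, the exponential has the fastest decay compatible with a unique price for all bounded capacity distributions. Stretched exponentials also give uniqueness. Compressed exponentials allow the turning point to become an arbitrarily large jump, however close their exponent is to 1.

Li et al. observed scattered elasticities at low stocks of several metals. Theorem 5 shows that small irregularities in buyers' responses can create an irregular regime at low surplus, even when the commodity remains essential. We have not tested this as an explanation of their data.

All our results concern the mean-field equations. We do not treat finite networks or functions $F$ that vanish at a finite price. Theorems 1 and 2 also leave undecided the nonconcave markups that converge to their supremum.

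## Materials and Methods

### Reduction to One Equation

Let $V(y,P)=\langle q\phi\rangle-P\langle f(q-\Lambda)\rangle$ be the average optimal profit. We allow $v\ge0$ and $s\ge 0$, with $\lambda=sv$.

A larger $y$ lets an agent sell the same amount at a higher price, so $V$ strictly increases with $y$. As $y\to0$, it tends to $-P\langle f(-\Lambda)\rangle<0$. As $y\to\infty$ it diverges, because an agent can sell $q=1$ at price $F^{-1}(1/y)$. Thus $V=0$ has a unique root $y_v(P)$. Since $\langle f\rangle>0$, $V$ strictly decreases with $P$, and $y_v(P)$ strictly increases.

An agent's price is the unique maximizer of a continuous function on $[\phi_*,\phi_+]$. It is therefore continuous in $(y,P,\Lambda,v)$, including at $v=0$. It follows that $y_v(P)$ is continuous in $(P,s,v)$ and under uniformly small changes of $X$.

For $v>0$ we have $f(x)-x=-v\ln f'(x)$. At $y=y_v(P)$, Eq. (2) gives

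$$G\equiv\langle f(q-\Lambda)\rangle-\langle q\rangle=v[S_v(P,s)-s],\qquad S_v=\langle\ln(P/\psi)\rangle. \tag{9}$$

Equations (1) are equivalent to $V=G=0$. Hence the equilibria are exactly the roots of $S_v(P,s)=s$. The following lemma is proved in SM 1.

**Lemma.** *Fix $v>0$.*

*(a) For each $s>0$, $G>0$ when $P\le\phi_*$, and $G<0$ for all large $P$.*

*(b) At every equilibrium, $\partial G/\partial\lambda<0$.*

*(c) The lowest equilibrium price is nonincreasing in $s$. If there are two equilibria at $s_0$, it has a jump in $(0,s_0]$.*

### Passage to Small Inventory

Write $X_-=\max(-X,0)$. At $v=0$,

$$yF(\phi_*)(\phi_*-P)-P\langle X_-\rangle\le V\le y\phi_*F(\phi_*)-P\langle X_-\rangle.$$

Thus $y_0(P)$ runs from $0$ to $\infty$, and $P_c$ is well defined.

Let $(v,s,P)\to(0,s_0,P_0)$ with $P_0>0$. The integrands in Eq. (9) are nonnegative and converge pointwise, so Fatou's lemma gives

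$$\liminf S_v(P,s)\ge S_0(P_0). \tag{10}$$

If $P_0>P_c$, then $\psi$ stays bounded away from zero, and $S_v(P,s)\to S_0(P_0)$. These facts prove the first assertion of Proposition (a).

For $P\ge P_c$, Eq. (3) shows that every agent's price is nondecreasing in $P$. Hence $S_0(P)\le s_c+\ln(P/P_c)$. If $s>s_c$, then $G<0$ at any fixed price slightly above $P_c$, once $v$ is small. Lemma (a) gives an equilibrium below that price, and Eq. (10) excludes limits below $P_c$. This completes part (a).

For part (b), take $s$ in a compact subinterval of $(S_0(P_1),S_0(P_2))$. For small $v$, the signs of $G$ at small $P$, at $P_1$, at $P_2$ and at large $P$ are $+,-,+,-$. This gives three roots, and Lemma (c) gives the jump. ∎

# Supplemental Materials

Throughout, we write

$$L=\ln y,\qquad k(\phi)=m(\phi)\psi'(\phi),\qquad \bar m=\langle qm\rangle/\langle q\rangle.$$

## 1. Positive Inventory

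Let $\theta=f'(q-\Lambda)=\psi/P\in(0,1)$. From $q=yF(\phi)$ we get $d\phi=m(dL-dq/q)$. Differentiating Eq. (2),

$$(k/q+Pf'')\,dq=k\,dL-\theta\,dP+Pf''\,d\lambda. \tag{S1}$$

The envelope theorem applied to $V=0$, and the definition of $G$, give

$$\langle qm\rangle dL=\langle f\rangle dP-P\langle\theta\rangle d\lambda,\qquad dG=-\langle(1-\theta)dq\rangle-\langle\theta\rangle d\lambda. \tag{S2}$$

The coefficient of $dq$ in Eq. (S1) and that of $dL$ in Eq. (S2) are positive. Hence $G$ is $C^1$ in $(P,\lambda)$ by the implicit function theorem.

*Proof of the Lemma.* (a) Since $V=0$, we have $PG=\langle q(\phi-P)\rangle$. This is positive for $P\le\phi_*$.

Suppose that $G\ge0$ along a sequence $P\to\infty$. Then $P\langle q(1-\theta)\rangle\le\langle qm\rangle$. Both $q$ and $1-\theta$ are decreasing functions of $\phi$, so their covariance is nonnegative. The short-range condition now gives

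$$\langle1-\theta\rangle\le P^{-1}\max_{[\phi_*,\phi_+]}m\to0.$$

Also $\theta\ge f'(-b-\lambda)>0$. Thus $S_v=\langle\ln(1/\theta)\rangle\to0$, contradicting $S_v\ge s$.

(b) At fixed $P$, we have $\partial_\lambda L=-P\langle\theta\rangle/\langle qm\rangle<0$. By Eq. (S1), $\partial_\lambda q$ is a strict convex combination of $q\,\partial_\lambda L$ and $1$, so it exceeds $q\,\partial_\lambda L$. Therefore

$$\partial_\lambda G<\langle\theta\rangle\left(\frac{P\langle q(1-\theta)\rangle}{\langle qm\rangle}-1\right).$$

At an equilibrium the right side vanishes, because $P\langle q(1-\theta)\rangle=\langle q(P-\phi+m)\rangle=\langle qm\rangle$.

(c) By (b), once $G(P,\lambda)\le0$, it is negative for all larger $\lambda$. Hence the lowest price $\min\{P:G\le0\}$ is nonincreasing in $s$, and each price is an equilibrium for at most one $s$. The lowest price diverges as $s\to0$, since $S_v$ is positive and continuous on every rectangle $[\phi_*,M]\times[0,1]$. If it were continuous on $(0,s_0]$, it would equal the second equilibrium price of $s_0$ at some $s<s_0$. This is impossible. ∎

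*Proof of Theorem 1.* Consider any equilibrium. Concavity, used three times, gives

$$k(\phi)=m(\phi)+m'(\phi)(\psi-\phi)\ge m(\psi)=m(\theta P)>\theta m(P)\ge\theta\bar m. \tag{S3}$$

The last step is Jensen's inequality with Eq. (1). For the strict step, the concave function $m(x)-xm(P)/P$ is nonnegative on $(0,P]$. It is positive at $\phi_*<P$, since $m(\phi_*)=\phi_*$ and $m(P)<P$. It is therefore positive throughout $(0,P)$.

At an equilibrium, Eq. (S2) gives $\partial_PL=1/\bar m$. Equations (S1) and (S3) then give $\partial_Pq>0$ for every agent, so $\partial_PG<0$. A $C^1$ function whose derivative is negative at every zero has at most one zero. Lemma (a) supplies one. Lemma (b) and the implicit function theorem show that it is $C^1$ and strictly decreasing in $s$. ∎

## 2. The Regime of No Excess Producers

From now on $v=\lambda=0$. Whenever $yF(\phi_*)\ge b$, all agents have $q\ge X$. Since $\langle X\rangle=0$,

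$$V=\langle q(\phi-P)\rangle,\qquad q=\max(X,c). \tag{S4}$$

On $V=0$ we have $c<b$, since otherwise everyone would charge $\phi_+>P$.

The quantity $q(\phi-P)$ has partial derivatives $qm(\phi)$ in $L$ and $-q$ in $P$. For balanced agents this holds because $q$ is fixed, and for consumers it follows from the envelope theorem. The derivatives match at the boundary between these groups, so $V$ is $C^1$. Along $V=0$, with $P>P_c$,

$$\frac{dP}{dL}=\bar m,\qquad \frac{d\ln c}{dL}=1-\frac{\bar m}{k(\phi_+)},\qquad \frac{d[c\,m(\phi_+)]}{dL}=c\,m(\phi_+)-c\bar m. \tag{S5}$$

Call $z=\ln(P/\psi)$ an agent's *reserve*, so that $S_0=\langle z\rangle$. Consumers have $z=0$. For balanced agents,

$$\frac{d\phi}{dL}=m(\phi),\qquad \frac{d\psi}{dL}=k(\phi),\qquad \frac{dz}{dL}=\frac{\bar m}{P}-\frac{k(\phi)}{\psi(\phi)}. \tag{S6}$$

## 3. The Lower Bound

*Proof of Theorem 2.* By Eq. (6), we can fix $\phi_1>\phi_*$ with $m(\phi_1)>\liminf m$. Define

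$$h(\phi)=\frac{m(\phi)-m(\phi_1)}{\phi-\phi_1}.$$

Take $\phi_0$ large, and let subscripts 0 and 1 on $F,m,k,\psi$ denote values at $\phi_0$ and $\phi_1$. Put $\Delta=\phi_0-\phi_1$ and $\sigma=m_0/\Delta$. We may assume $\sigma\le1/2$ and $\phi_0\le2\Delta$.

Consider three groups, with $2n_0+n_1=1$:

- large producers, of mass $n_1$ and capacity $F_1$;
- small producers, of mass $n_0$ and capacity $F_0$;
- consumers, of mass $n_0$ and the negative capacity that makes $\langle X\rangle=0$.

Choose

$$\frac{n_1}{n_0}=\frac{2\sigma F_0}{(1-\sigma)F_1}\le\frac{4m_0F_0}{\Delta F_1}. \tag{S7}$$

At $y=1$ and $P=\psi_0$, the large producers charge $\phi_1$ and make a fraction $\sigma$ of all sales. Everyone else charges $\phi_0$. The average price is $\phi_0-\sigma\Delta=P$, so $V=0$. Also $P>P_c$, because $b=F_1<F(\phi_*)$.

At this point $\bar m=m_0[1-h(\phi_0)]$, and hence

$$\bar m-k_0=m_0[m'(\phi_0)-h(\phi_0)]=m_0\Delta h'(\phi_0).$$

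A small producer's reserve is the positive part of $\ln P-\ln\psi(F^{-1}(F_0/y))$. If $h'(\phi_0)>0$, its right derivative in $L$ is $(\bar m-k_0)/P\ge m_0h'(\phi_0)/2$. A large producer's reserve has derivative at least $-k_1/\psi_1$. By Eq. (S7), the right derivative of $S_0$ is then at least

$$\frac{n_0m_0}{2}\left[h'(\phi_0)-\frac{KF(\phi_0)}{\phi_0-\phi_1}\right],\qquad K=\frac{8k_1}{\psi_1F_1}. \tag{S8}$$

We claim that the bracket is positive for some arbitrarily large $\phi_0$. Otherwise $h'(x)\le KF(x)/(x-\phi_1)$ for all large $x$. The short-range condition gives $h(\infty)=0$. Integrating from $\phi$ to infinity and multiplying by $\phi-\phi_1$ yields

$$m(\phi_1)-m(\phi)\le K\int_\phi^\infty F(x)\,dx\to0.$$

This contradicts the choice of $\phi_1$.

We thus obtain $P_c<P_1<P_2$ with $S_0(P_1)<S_0(P_2)$. Add to $X$ a small independent variable with a symmetric triangular density. By continuity these strict inequalities persist, and Proposition (b) gives coexistence.

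A universal $F$ must therefore have $\liminf m\ge\sup_{\phi\ge\phi_*}m\ge m(\phi_*)=\phi_*$. Integrating $(\ln F)'=-1/m$ gives Eq. (7). If $m$ is also nonincreasing, it equals $\phi_*$ on $[\phi_*,\infty)$. ∎

## 4. A Jump at the Turning Point

*Proof of Theorem 3.* Convexity and the short-range condition imply that $m$ is nonincreasing on $[\phi_*,\infty)$. On this interval $m\le\phi_*$, $\psi'\ge1$, and $k$ is nonincreasing. Moreover,

$$\phi|m'(\phi)|\le2[m(\phi/2)-m(\phi)]\to0.$$

Since $m$ is nonconstant, we can fix $\delta>0$ with $2\Gamma\equiv m(\phi_*+2\delta)-m(\infty)>0$.

We will choose first a large $\phi_0$ and then a small $\eta$, with $\eta\le m(\phi_0)/2$ and $F(\phi_0-\eta)\le2F(\phi_0)$. Constants $C$ depend on neither choice.

**The market.** Large producers have mass $n_1$ and capacities $F(x)$, where $x$ has the symmetric triangular density on $[\phi_*,\phi_*+\delta]$. Small producers have mass $n_0$ and are defined in the same way using $[\phi_0-\eta,\phi_0]$. Consumers have mass $n_0$ and a triangular density on the negative axis that makes $\langle X\rangle=0$. Again $2n_0+n_1=1$.

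At $y=1$ and $P=\psi(\phi_0)$, a producer charges its own $x$ and consumers charge $\phi_0$. Choose $n_1/n_0$ so that $V=0$:

$$n_1\langle F(x)(P-x)\rangle_{\rm large}=n_0\left[\langle F(x)(x-P)\rangle_{\rm small}+F(\phi_0)m(\phi_0)\right].$$

Then $n_1\le CF(\phi_0)$ and $n_0\ge1/3$. Since $b=F(\phi_*)$, this state is the turning point, and $P_c=\psi(\phi_0)$. The triangular density makes $\langle1/\psi(x)\rangle_{\rm large}$ a finite constant, so $s_c<\infty$.

Let $\sigma$ be the large producers' share of sales. All other agents charge at least $P_c+m(\phi_0)/2$. Zero profit gives $\sigma P_c\ge(1-\sigma)m(\phi_0)/2$, and so

$$\sigma\ge m(\phi_0)/(2\phi_0). \tag{S9}$$

**Consumers' sales fall.** We now increase $L$ from zero, for as long as $P\le MP_c$. The sales-weighted mean of $\phi-\phi_+$ is $-m(\phi_+)$. Therefore

$$\bar m-k(\phi_+)=\frac{\langle qB(\phi)\rangle}{\langle q\rangle},\qquad B(\phi)=m(\phi)-m(\phi_+)-m'(\phi_+)(\phi-\phi_+).$$

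Convexity gives $B\ge0$, so $c$ is nonincreasing by Eq. (S5). Thus all producers keep selling their capacities, and Eq. (S9) continues to hold.

Put $L_1=\delta/\phi_*$ and $\tau=\min(L,L_1)$. For $L\le L_1$, the large producers charge at most $\phi_*+2\delta$. Since $\phi_+\ge\phi_0$ is large, they have $B\ge\Gamma$. Hence

$$\bar m-k(\phi_+)\ge\Gamma m(\phi_0)/(2\phi_0)\qquad(0<L\le L_1). \tag{S10}$$

Also $k(\phi_+)\le k(\phi_0)\le2m(\phi_0)$. Integrating Eq. (S5), we obtain $\ln[c(0)/c(L)]\ge\Gamma\tau/(4\phi_0)$ throughout our range.

**Small producers gain reserves.** Each has $q\ge c(0)$. Using $\psi'\ge1$ and the monotonicity of $m$,

$$z(L)\ge\frac{P-\psi}{P}\ge\frac{\phi_+-\phi}{P}\ge\frac{m(\phi_+)}{P}\ln\frac qc\ge\frac{\tau}{C\phi_0^{r+2}}. \tag{S11}$$

The last step uses $P\le M\phi_0$ and $\phi_+\le(M+1)\phi_0$.

We must subtract the initial reserve $z(0)$. By Eq. (S6),

$$\frac{dz}{dL}=\frac{\bar m-k(\phi_+)}{P}+\left[\frac{k(\phi_+)}{\psi(\phi_+)}-\frac{k(\phi)}{\psi(\phi)}\right].$$

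For $L\le L_1$, the first term is at least $1/(C\phi_0^{r+2})$ by Eq. (S10). Both $\phi$ and $\phi_+$ lie within $\eta+\phi_*L$ of $\phi_0$. Thus there is $L_0\in(0,L_1]$, independent of $\eta$, such that the bracket has size at most half this lower bound whenever $L,\eta\le L_0$.

For $L\ge L_0$ we use Eq. (S11). Since $z(0)\to0$ uniformly as $\eta\to0$, we can make $z(0)$ less than half of that bound at $L_0$. In both cases, after enlarging $C$,

$$z(L)-z(0)\ge\tau/(C\phi_0^{r+2}). \tag{S12}$$

**Large producers lose little.** By Eq. (S6), one with initial price $x$ loses at most $k(\phi_*)L/\psi(x)$. It also cannot lose more than its initial reserve, which is at most $\phi_0/\psi(x)$. Its loss is therefore at most $C\phi_0\tau/\psi(x)$. Averaging and using Eq. (S12),

$$S_0(P)-s_c\ge\tau\left[\frac{1}{C\phi_0^{r+2}}-C\phi_0F(\phi_0)\right].$$

The bracket is positive for large $\phi_0$, because $F$ decays faster than every power. This proves Eq. (8).

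The assertion for $s>s_c$ is Proposition (a). If $s<s_c$, a sequence of equilibria in $[\phi_*,MP_c]$ with $v\to0$ would have a limit point with $S_0\le s$, by Eq. (10). But $S_0\ge s_c$ on this whole interval. ∎

## 5. Power-Law Capacities

*Proof of Theorem 4.* Put $\nu=1/\gamma$ and $u=\phi^\gamma=\ln(y/q)$. Fix $w\in(0,1)$, set $U=\alpha\ln b/(1-w)$, and take $y=be^{wU}$. For large $b$ this corresponds to a price $P>P_c$, which increases with $w$. With $u_+=\ln(y/c)$, Eq. (S4) becomes

$$\frac{V}{\phi_+}=\frac{\nu\langle q\rangle}{u_+}-\left\langle q\left[1-(u/u_+)^\nu\right]\right\rangle. \tag{S13}$$

At fixed $y$, $V$ strictly increases with $c$, so we can locate its zero by trial values. Try $c=Ab^{1-\alpha}\ln b$ for $\alpha<1$, and $c=A(\ln b)^2$ for $\alpha=1$, with $A>0$ fixed. As $b\to\infty$, we have $u_+\sim U$. Also $\langle q\rangle\sim c$, because $\langle\max(X,0)\rangle=o(c)$.

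The density on the positive side is asymptotic to $\tfrac\alpha2X^{-1-\alpha}$. Hence the last average in Eq. (S13) is asymptotic to

$$R=\frac{\alpha b^{1-\alpha}}{2(1-\alpha)}(1-w^\nu)\quad(\alpha<1),\qquad R=\frac U2\int_w^1(1-x^\nu)\,dx\quad(\alpha=1).$$

This does not depend on $A$. Taking trial values on either side shows that the zero satisfies $c\sim UR/\nu$.

Next, $d\ln\psi/du=\nu/u+O(u^{-2})$, and $u\ge wU$. For an agent of capacity $ce^x$, it follows that $Uz\to\nu x$ and $Uz\le Cx/w$. Dominated convergence gives

$$S_0\sim\frac{\alpha c^{-\alpha}}{2U}\int_0^\infty\nu xe^{-\alpha x}dx=\frac{\nu c^{-\alpha}}{2\alpha U}.$$

Up to a factor independent of $w$, this is asymptotic to

$$J(w)=\frac{(1-w)^{1+\alpha}}{(1-w^\nu)^\alpha}\quad(\alpha<1),\qquad J(w)=\frac{(1-w)^3}{\int_w^1(1-x^\nu)\,dx}\quad(\alpha=1).$$

As $w\downarrow0$, $(\ln J)'$ tends to $+\infty$ in the first case and to $\gamma-2$ in the second. Under the hypotheses, we can fix $0<w<w'$ with $J(w)<J(w')$. Proposition (b) then applies for all large $b$. ∎

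## 6. Rectangular Capacities

*Proof of Theorem 5.* Here $b=1/2$ and the density is 1. For $P>P_c$, let $\phi_b=F^{-1}(b/y)$ be the largest producer's price, and put $a=\langle P-\psi\rangle$. Since $d(q\phi)/dq=\psi$ at fixed $y$,

$$a=\int_c^b(P-\psi)\,dq=b(P-\phi_b)+c\,m(\phi_+).$$

Equations (S5) and (S6) give the exact identity

$$\frac{da}{dL}=(b-c)\bar m+c\,m(\phi_+)-b\,m(\phi_b). \tag{S14}$$

The integrands of $a$ and $S_0$ vanish at $q=c$. Differentiating under both integrals therefore gives

$$P\frac{dS_0}{dL}=\frac{da}{dL}-\int_c^b\frac{k(P-\psi)}{\psi}\,dq. \tag{S15}$$

(a) If $m$ is nonincreasing, $m(\phi_b)$ is the largest markup in the market. Equation (S14) is then nonpositive, and Eq. (S15) is negative.

(b) Let $T$ be a period of $m$. Then $F(\phi+T)=\omega F(\phi)$ for a constant $\omega$. Replacing $(y,P)$ by $(y/\omega,P+T)$ raises all prices by $T$ and preserves both sales and Eq. (S4). Hence $a$ is $T$-periodic in $P$, and $P-\psi$ is bounded by a constant $D$. For $P>\max(P_c,D)$,

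$$\frac{a(P)}{P}\le S_0(P)\le\frac{a(P)}{P-D}. \tag{S16}$$

We claim that $a$ is nonconstant. The price $\phi_b$ takes every value above $\phi_*$. Choose it to be a global minimizer of $m$ such that $m$ exceeds its minimum immediately to the right. The balanced agents' prices fill $(\phi_b,\phi_+)$, so $\bar m>m(\phi_b)$. Also $m(\phi_+)\ge m(\phi_b)$. Thus Eq. (S14) is strictly positive, proving the claim.

Let $a_-<a_+$ be the extreme values of $a$. On the interval

$$\max(P_c,\,D+a_-/s)<P<a_+/s,$$

Eq. (S16) gives $S_0<s$ at the minimizers of $a$ and $S_0>s$ at its maximizers. We obtain at least $2(a_+-a_-)/(Ts)-C$ sign changes. They involve finitely many test prices, so they persist for $S_v-s$ when $v$ is small.

(c) The function $F$ is admissible for small $\varepsilon$. All estimates below are uniform in $P>P_c$. We have $\phi_+-\phi=(1+O(\varepsilon))\ln(q/c)$, so zero profit implies

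$$\frac{\langle q\ln(q/c)\rangle}{\langle q\rangle}=1+O(\varepsilon).$$

The left side is a continuous, strictly decreasing function of $c\in(0,b)$. Hence $c$ tends to its value $c_0$ for the exponential. Put $\ell=\ln(b/c_0)\approx1.83$ and $q_0=\max(X,c_0)$. Then $\phi=\phi_b+\ln(b/q_0)+o(1)$, and

$$a\to a_0=b(\ell-1)+c_0\approx0.496.$$

Equation (S14) becomes $da/dL=\varepsilon[H(\phi_b)+o(1)]$, where

$$H(x)=(b-c_0)\frac{\langle q_0\,g(x+\ln(b/q_0))\rangle}{\langle q_0\rangle}+c_0\,g(x+\ell)-b\,g(x).$$

This function is continuous and periodic. The minimizer argument of part (b), applied to $g$, shows that $\max H>0$.

The integral in Eq. (S15) is at least $(a_0-o(1))/P$. For $P>\ell+1$, it is at most $(a_0+o(1))/(P-\ell-1)$. Fix $\delta\in(0,1)$ and take $\varepsilon$ small. Then $S_0'<0$ whenever $\varepsilon P\le(1-\delta)a_0/\max H$. Within one period after $\varepsilon P$ reaches $(1+\delta)a_0/\max H$, the price $\phi_b$ passes a maximizer of $H$, and there $S_0'>0$. Therefore

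$$\lim_{\varepsilon\downarrow0}\varepsilon P_\varepsilon=\frac{a_0}{\max H}. \tag{S17}$$

∎
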